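# A Short Proof of the Worst-Class Robust Generalization Bound via Greedy Rank-One Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with good average robust accuracy can still be easy to attack on one class. Jin et al. (2025) bound this worst-class robust error by the spectral norm of the empirical robust confusion matrix plus a term built from weight norms. Their derivation uses a matrix PAC-Bayesian theorem, Gaussian weight perturbations and a grid of priors. In this work, we prove the bound by counting. A greedy procedure writes each network as a short word over a fixed alphabet, and the word names a set lying between the robust errors and the robust margin errors of the network. Hoeffding's inequality and one union bound then control all networks and classes. The proof gives explicit constants and removes a factor $d_y\ln(nh)$ from under the square root, for $d_y$ classes, depth $n$ and width $h$. Its coefficient on the spectral norm is optimal.

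## 1 Introduction

Adversarial training often protects some classes much better than others (Xu et al., 2021). The relevant guarantee is then an upper bound on the largest class-wise robust error, in terms of quantities computed from the training set and the weights.

Jin et al. (2025, Prop. 3.1) give such a bound. They start from the PAC-Bayesian theorem of Morvant et al. (2012) for confusion matrices, which rests on matrix concentration. They then pass from a randomized network to a deterministic one, following Neyshabur et al. (2018), and from clean to adversarial inputs, following Xiao et al. (2023). Spectral norms are carried through all these steps and converted to a class-wise error at the end.

We make that conversion on the empirical side instead, which leaves one scalar probability to estimate per class. The remaining difficulty is uniformity over the weights, and one observation resolves it. If a matrix has spectral norm above $2\tau$, subtracting $\tau$ times a rank-one matrix from a fixed finite list lowers its squared Frobenius norm by at least $\tau^2$. Repeating this step gives a short discrete description of every layer. Our contributions are the following:

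- We give an elementary proof of the bound, in a stronger form (Sec. 3). For the layers of size at most $h\times h$ treated by the original proof, its only probabilistic tool is Hoeffding's inequality. App. E extends the result to every input dimension.
- We show by examples that the coefficient of the spectral norm is optimal, and that the original statement is false under several stronger readings (Sec. 4). The proof does not use these examples.

## 2 Preliminaries

**Basic setting.** Let $\mathcal S$ consist of $m$ independent samples from a distribution $\mathcal D$ on $\mathcal X_B\times\mathcal Y$, where $\mathcal X_B=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|_2\le B\}$, $\mathcal Y=\{1,\dots,d_y\}$ and $d_y\ge2$. Class $j$ has $m_j$ samples, conditional distribution $\mathcal D_j$ and empirical distribution $\mathcal S_j$. Put $m_{\min}=\min_jm_j$. All bounds are vacuous when $m_{\min}=0$.

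The network is
$$f_{\mathbf w}(\mathbf x)=\mathbf W_n\phi(\mathbf W_{n-1}\cdots\phi(\mathbf W_1\mathbf x)\cdots),$$
where $\phi$ is the ReLU and every layer has at most $h$ units. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral norm, the Frobenius norm and the largest absolute column sum. The margin $M(\mathbf z,y)=\mathbf z[y]-\max_{i\in\mathcal Y\setminus\{y\}}\mathbf z[i]$ is $2$-Lipschitz in $\mathbf z$.

**Concentration.** We use the following classical inequality.

**Theorem 2.1 (Hoeffding, 1963).** *If $\hat p$ is the frequency of an event of probability $p$ in $k$ independent trials, then $\mathbb P\big(p>\hat p+\sqrt{a/(2k)}\big)\le e^{-a}$ for all $a>0$.*

**Adversarial setting.** Fix $\epsilon>0$. The robust margin is
$$r_{\mathbf w}(\mathbf x,y)=\min_{\|\mathbf x'-\mathbf x\|_2\le\epsilon}M(f_{\mathbf w}(\mathbf x'),y),$$
and the adversarial example $\mathbf x'$ is a minimizer. Jin et al. introduce $\mathbf x'$ as the maximizer of a loss, but their proof goes through the robust margin of Xiao et al. (2023), who identify the two. Sec. 4.2 shows that this convention is needed.

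The robust confusion matrices have zero diagonal. For $i\ne j$, with ties broken by a fixed rule,
$$(\mathcal C^{f_{\mathbf w}}_{\mathcal D'})_{ij}=\mathcal D_j\Big(\arg\max_{i'}f_{\mathbf w}(\mathbf x')[i']=i\Big),$$
$$(\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma})_{ij}=\mathcal S_j\Big(M(f_{\mathbf w}(\mathbf x'),j)\le\gamma,\ \arg\max_{i'\ne j}f_{\mathbf w}(\mathbf x')[i']=i\Big).$$
Summing a column gives
$$\sum_i(\mathcal C^{f_{\mathbf w}}_{\mathcal D'})_{ij}\le\mathcal D_j(r_{\mathbf w}\le0),\qquad \sum_i(\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma})_{ij}=\mathcal S_j(r_{\mathbf w}\le\gamma).\tag{1}$$

**Problem definition.** Write
$$R=B+\epsilon,\qquad \Pi=\prod_{l=1}^n\|\mathbf W_l\|_2,\qquad \Psi=R^2n^2h\,\Pi^2\sum_{l=1}^n\frac{\|\mathbf W_l\|_F^2}{\|\mathbf W_l\|_2^2},\qquad \Phi'=\Psi\ln(nh),$$
with $\Psi=0$ if a layer vanishes. The bound of Jin et al. says that, for a constant $\nu$ depending on $d_y$ and for $m_{\min}>8d_y$, with probability at least $1-\delta$,
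$$\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_1\le\nu\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_2+\mathcal O\left(\sqrt{\frac{\nu^2d_y}{(m_{\min}-8d_y)\gamma^2}\Big[\Phi'+\ln\frac{nm_{\min}}{\delta}\Big]}\right).\tag{2}$$
The weights are learned from $\mathcal S$, so we need one event on which this holds for all $\mathbf w$.

## 3 Worst-class robust error and description length

In this section, we prove an explicit form of (2).

**Remark 1 (Difference with previous work).** The closest argument we know is the compression proof of Arora et al. (2018, Sec. 2.2) for the clean average error. It truncates the singular value decomposition of each layer, rounds the factors and counts parameters. It gives the bound of Neyshabur et al. (2018) up to unspecified logarithms. Reaching (2) that way also requires choosing a rounding precision, controlling its error and logarithmic cost, and taking union bounds over ranks and scales. Here one greedy step replaces both truncation and rounding, and no logarithm arises. A single word records all the discrete choices, so one union bound suffices. App. A credits the individual ingredients.

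**Proposition 3.1.** *Let $\delta\in(0,1)$ and $\nu=\sqrt{d_y-1}$. With probability at least $1-\delta$, for all weights $\mathbf w$ and all $\gamma>0$,*
$$\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_1\le\nu\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_2+\kappa\sqrt{\frac{3000\,\Psi/\gamma^2+\ln(d_y/\delta)}{2m_{\min}}},\tag{3}$$
*where $\kappa=1$ if $d\le h$, and $\kappa=5$ otherwise.*

*Proof.* See Sec. 3.1. □

**Remark 2 (Recovering the original form).** We have $\Psi\le\Phi'/\ln2$, and $m_{\min}>8d_y$ gives $d_y\le nm_{\min}$. So (3) implies (2) with an absolute constant when $\gamma\le1$. When $\gamma>1$, it implies (2) with the logarithmic term not divided by $\gamma^2$, and hence (2) as printed with a constant proportional to $\gamma$. The printed form cannot hold with a constant uniform in large $\gamma$ (Sec. 4.1).

Two other conventions are harmless. If $h$ counts only hidden units, use $\max(h,d_y)\le d_yh$, which the factor $d_y$ in (2) absorbs. If a tie is counted once for each tied class, the first inequality in (1) loses at most a factor $d_y-1$, which $\nu$ absorbs.

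### 3.1 Structure of the proof

Assume $d\le h$, as the Gaussian matrix estimate in the original proof implicitly does. App. E treats $d>h$. After padding with zeros, all layers are $h\times h$. Inputs occupy the first $d$ coordinates, and scores are read from the first $d_y$.

Fix a maximal set $\mathcal N$ of unit vectors in $\mathbb R^h$ with pairwise distances above $1/4$. Every unit vector is within $1/4$ of $\mathcal N$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^h$. The first step describes one layer using this set.

**Lemma 3.2.** *For every $\mathbf W\in\mathbb R^{h\times h}$ and $\tau>0$, there is a list of $k\le\|\mathbf W\|_F^2/\tau^2$ pairs $(\mathbf p_i,\mathbf q_i)\in\mathcal N^2$ such that*
$$\Big\|\mathbf W-\tau\sum_{i=1}^k\mathbf p_i\mathbf q_i^\top\Big\|_2\le2\tau.$$

*Proof.* See App. B. □

To describe a network, take $n$ possibly empty lists of pairs from $\mathcal N^2$ and an integer $t\ge1$. Write the lists in order, separated by a symbol $\star$, and append $t$ more copies of $\star$. The resulting *code word* $\omega$, of length $|\omega|$, determines $t$ and the lists. Let $f_{\mathbf v}$ be the network with layers
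$$\mathbf V_l=\frac1{2nt}\sum_{(\mathbf p,\mathbf q)\text{ in list }l}\mathbf p\mathbf q^\top,\qquad\text{and put}\qquad A_\omega=\{(\mathbf x,y):r_{\mathbf v}(\mathbf x,y)\le4R/t\}.$$
This countable family of sets does not depend on $\mathcal S$, $\mathbf w$ or $\gamma$. The second step places one of them between the two events in (1).

**Lemma 3.3.** *For every $\mathbf w$ and $0<\gamma<2R\Pi$, there is a code word $\omega$ with $h|\omega|\le500\,\Psi/\gamma^2$ such that, on $\mathcal X_B\times\mathcal Y$,*
$$\{r_{\mathbf w}\le0\}\subseteq A_\omega\subseteq\{r_{\mathbf w}\le\gamma\}.$$

*Proof.* See App. C. □

The third step is the union bound.

**Lemma 3.4.** *With probability at least $1-\delta$, for every code word $\omega$ and every class $j$,*
$$\mathcal D_j(A_\omega)\le\mathcal S_j(A_\omega)+\sqrt{\frac{6h|\omega|+\ln(d_y/\delta)}{2m_j}}.$$

*Proof.* See App. D. □

On this event, Lem. 3.3 gives, for every $\mathbf w$, $j$ and $0<\gamma<2R\Pi$,
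$$\mathcal D_j(r_{\mathbf w}\le0)\le\mathcal S_j(r_{\mathbf w}\le\gamma)+\sqrt{\frac{3000\,\Psi/\gamma^2+\ln(d_y/\delta)}{2m_j}}.\tag{4}$$
If $\gamma\ge2R\Pi$, then $r_{\mathbf w}\le\gamma$ everywhere, because $\|f_{\mathbf w}(\mathbf x')\|_2\le R\Pi$. So (4) holds in that case too.

By (1), the empirical term in (4) is the sum of a column with at most $d_y-1$ nonzero entries. Cauchy–Schwarz bounds it by $\nu\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\mathbf e_j\|_2\le\nu\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_2$. Maximizing over $j$ and using (1) on the left proves (3). □

## 4 Limits of the statement

In the examples below, labels are uniform and $\mathcal O$ hides an absolute constant.

### 4.1 Dependence on the parameters

**The coefficient $\nu$ is optimal.** Take $n=B=1$, $d=h=d_y$, $\epsilon=1/4$, $\mathbf W_1=\lambda\mathbf I$ and $\gamma=\lambda/4$. Every perturbation of $\mathbf e_i$ is assigned to class $i$ with margin at least $\lambda/2$. Put class $j\ge2$ at $\mathbf e_j$, and let class 1 be uniform on $\mathbf e_2,\dots,\mathbf e_{d_y}$. The worst-class error is $1$. As $m\to\infty$, the empirical spectral norm tends to $1/\sqrt{d_y-1}$ and the remainder in (2) vanishes. Hence $\nu\ge\sqrt{d_y-1}$ is necessary.

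**The confidence term cannot vanish for large $\gamma$.** In the same example, take $d_y=2$ and let class 1 be uniform on $\{\mathbf e_1,\mathbf e_2\}$. Its error is $1/2$. For even $m$, with some probability $p_m>0$ the sample is balanced and the empirical matrix is zero. The ratio $\Phi'/\gamma^2$ does not depend on $\lambda$. Choosing $m$ large, then $\delta<p_m$, then $\lambda$ large contradicts (2) as printed.

**The spectral norm cannot be kept on both sides.** Lem. 3.4 of Jin et al. asserts (2) with $\nu=1$ and $\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_2$ on the left. This amounts to reading $\nu$ in (2) as the ratio of the two norms of the population matrix, and it fails for learned weights.

Take $n=B=\gamma=1$, $d_y=3$, $d=h=m^3$ and $\epsilon=1/(4\sqrt d)$. Let $\mathbf x$ be uniform on the basis vectors, independently of the label. With probability tending to one, the sampled inputs are distinct and $m_{\min}\ge m/4$. Let $\mathbf W_1$ send a sampled input of label $j$ to $\lambda\mathbf e_{j+1}$, with indices modulo 3, and every other basis vector to $\lambda\mathbf e_1$. Since $\epsilon\|\mathbf W_1\|_2\le\lambda/4$, no attack changes a prediction.

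The empirical matrix is then a permutation matrix, of norm $1$. The first row of the population matrix has norm at least $\sqrt2(1-m^{-2})$. Choosing $\lambda$ so that $\Phi'\le1$ makes the remainder tend to zero, a contradiction. The gap lies in the entrywise comparisons in App. B of that paper, since a tiny weight perturbation can change which wrong class scores highest. Column sums do not depend on that choice.

### 4.2 Other attacks

Inequality (4) covers every test-time attack of radius $\epsilon$. Suppose that the training attack maximizes the cross-entropy $\ln(1+Z)$, where $Z=\sum_{i\ne y}e^{f[i]-f[y]}$. Since $e^{-M}\le Z\le(d_y-1)e^{-M}$, a maximizer has margin at most $r_{\mathbf w}+\ln(d_y-1)$. Thus (3) holds with the empirical matrix taken at margin $\gamma+\ln(d_y-1)$.

Without a shift, (2) is false for this attack. For $\boldsymbol\sigma\in\{\pm1\}^N$ and $\mathbf x=(x_1,x_2,\tilde{\mathbf x})\in\mathbb R^{2+N}$, put
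$$a=x_1,\qquad z=\frac{x_2}{\sqrt2}+\frac{\langle\boldsymbol\sigma,\tilde{\mathbf x}\rangle}{\sqrt{2N}},\qquad f=\big(a,\ |z|,\ \phi(-z)+\phi(-a)\big).$$
This network has $n=2$, $h=4$ and weight norms independent of $N$. With $\epsilon=10$, the attack moves $(a,z)$ within a disc of radius 10. Consider label 1 and center $(10\sqrt2,z_0)$ with $0.3\le z_0\le0.4$, so that $a>4$ on the disc.

- Where $z\le0$, we have $Z=2e^{-z-a}$. Its maximum is $2e^{-z_0}$, attained with margin $z_0$.
- Where $z\ge0$, we have $Z=e^{z-a}+e^{-a}$. Its maximum increases continuously with $z_0$ and lies in $[e^{z_0},e^{z_0}+0.02]$. A maximizer has $e^{z-a}\ge e^{z_0}-0.02>1$ and is misclassified.

The two maxima cross at a unique $z^*\in(0.3,0.4)$. Let class 1 be uniform on the points $(10\sqrt2,\sqrt2z^*,\mathbf e_k)$, $k\le N=m^2$. Put classes 2 and 3 at $(0,100\sqrt2,\mathbf 0)$ and $(-100,0,\mathbf 0)$, where the robust margins are at least 80. Set $\sigma_k=-1$ exactly for the sampled indices $k$. For large $m$, the empirical matrix at $\gamma=1/4$ is zero and $\Phi'$ is bounded, while class 1 has error at least $1-1/m$.

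## 5 Conclusion

The worst-class robust generalization bound follows from a greedy rank-one approximation, the Lipschitz property of the layers, and a union bound. The factor $h\|\mathbf W_l\|_F^2/\|\mathbf W_l\|_2^2$ in the bound has a direct meaning in this proof: the stable rank controls the number of greedy steps, and each step takes $\mathcal O(h)$ bits to record.

## A Related work

**Worst-class bounds.** Li and Liu (2023) bound the worst-class robust risk through class-wise risks and Rademacher complexity, so working one class at a time is not new. Zhu et al. (2026) carry the PAC-Bayesian argument of Jin et al. over to long-tailed recognition. Li et al. (2026) prove a PAC-Bayesian bound for a smoothed confusion matrix under a fixed perturbation protocol, and reach deterministic models under a stability assumption.

**Compression and covering.** Wei and Ma (2020) cover weight matrices in spectral norm through their leading singular vectors, and obtain clean and robust bounds. Balda et al. (2019) and Xiao et al. (2024) obtain robust bounds by sparsification, in terms of other norms. Shamir (2026) uses randomized compression to get a width-independent clean bound with quartic dependence on the inverse accuracy.

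**Ingredients of the proof.** Lem. 3.2 is the energy-decrement argument of Frieze and Kannan (1999), run with a fixed step over a standard sphere net (Vershynin, 2018, Ch. 4). The covering estimate it implies is known; see Hinrichs et al. (2017). The normalization and layerwise recursion in App. C come from Neyshabur et al. (2018), and passing the estimate through the minimum over attacks comes from Xiao et al. (2023). Thresholding an approximation at half the margin is classical (Bartlett, 1998). Lem. 3.4 is an Occam bound in the sense of Blumer et al. (1987). Our contribution is to use the greedy list itself as the code, which joins these ideas into a direct proof.

## B Proof of Lem. 3.2

Start with the residual $\mathbf E=\mathbf W$. While $\|\mathbf E\|_2>2\tau$, choose unit vectors $\mathbf a,\mathbf b$ with $\mathbf a^\top\mathbf E\mathbf b=\|\mathbf E\|_2$, and choose $\mathbf p,\mathbf q\in\mathcal N$ within $1/4$ of them. Then
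$$\mathbf p^\top\mathbf E\mathbf q=\mathbf a^\top\mathbf E\mathbf b-(\mathbf a-\mathbf p)^\top\mathbf E\mathbf b-\mathbf p^\top\mathbf E(\mathbf b-\mathbf q)\ge\tfrac12\|\mathbf E\|_2>\tau,$$
so
$$\|\mathbf E-\tau\mathbf p\mathbf q^\top\|_F^2=\|\mathbf E\|_F^2-2\tau\,\mathbf p^\top\mathbf E\mathbf q+\tau^2<\|\mathbf E\|_F^2-\tau^2.$$
Record $(\mathbf p,\mathbf q)$ and replace $\mathbf E$ by $\mathbf E-\tau\mathbf p\mathbf q^\top$. The process stops after at most $\|\mathbf W\|_F^2/\tau^2$ steps. □

## C Proof of Lem. 3.3

Divide each $\mathbf W_l$ by its spectral norm, and divide $\gamma$ by $\Pi$. By homogeneity of the ReLU, this preserves both events and $\Psi/\gamma^2$. So assume $\|\mathbf W_l\|_2=1$ and $\gamma<2R$, and put
$$s=\sum_l\|\mathbf W_l\|_F^2\ge1,\qquad t=\lceil8R/\gamma\rceil\le10R/\gamma,\qquad\eta=\frac1{nt}.$$
Applying Lem. 3.2 to each layer with $\tau=\eta/2$ gives a code word with $\|\mathbf V_l-\mathbf W_l\|_2\le\eta$ and
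$$|\omega|\le4n^2t^2s+(n-1+t)\le5n^2t^2s\le\frac{500\,\Psi}{h\gamma^2}.$$

Feed an input of norm at most $R$ to both networks. Let $\Delta_l$ be the distance between their outputs at layer $l$, with $\Delta_0=0$. The ReLU is $1$-Lipschitz and fixes zero. Hence the inputs $\mathbf a$ of $\mathbf W_l$ and $\mathbf b$ of $\mathbf V_l$ satisfy $\|\mathbf a\|_2\le R$ and $\|\mathbf b-\mathbf a\|_2\le\Delta_{l-1}$, which gives
$$\Delta_l=\|\mathbf V_l(\mathbf b-\mathbf a)+(\mathbf V_l-\mathbf W_l)\mathbf a\|_2\le(1+\eta)\Delta_{l-1}+\eta R.\tag{5}$$
Thus $\Delta_n\le R((1+\eta)^n-1)\le R(e^{1/t}-1)\le2R/t$.

The two margins therefore differ by at most $4R/t$ throughout each attack ball, and so do their minima. Consequently,
$$r_{\mathbf w}\le0\ \Longrightarrow\ r_{\mathbf v}\le4R/t\ \Longrightarrow\ r_{\mathbf w}\le8R/t\le\gamma.\qquad\square$$

## D Proof of Lem. 3.4

Condition on the labels, so that the samples of class $j$ are independent with law $\mathcal D_j$. By Thm. 2.1, the inequality for a given pair $(\omega,j)$ fails with probability at most $(\delta/d_y)e^{-6h|\omega|}$. The alphabet $\mathcal N^2\cup\{\star\}$ has at most $81^h+1\le e^{6h}/4$ symbols. Summing over classes and word lengths bounds the failure probability by $\delta\sum_{L\ge1}4^{-L}<\delta$. Averaging over the labels finishes the proof. □

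## E Inputs of dimension larger than the width

For $d>h$, we keep $\mathbf W_1\mathbf x$ exact and code everything else. Two standard results replace Thm. 2.1. Below, the $\sigma$'s are independent uniform signs.

- (Mohri et al., 2018, Thm. 3.3.) For a class of $[0,1]$-valued functions $g$ and $k$ i.i.d. samples, with probability at least $1-e^{-a}$, every mean exceeds its empirical mean by at most $\frac2k\mathbb E\sup_g\sum_i\sigma_ig(\mathbf x_i)+\sqrt{a/(2k)}$.
- (Maurer, 2016.) If $F:\mathbb R^h\to\mathbb R$ is $\Lambda$-Lipschitz, then for any class of $\mathbb R^h$-valued functions $u$,
$$\mathbb E\sup_u\sum_i\sigma_iF(u(\mathbf x_i))\le\sqrt2\Lambda\,\mathbb E\sup_u\sum_{i,c}\sigma_{ic}u(\mathbf x_i)[c].$$

For $u(\mathbf x)=\mathbf U\mathbf x$ with $\|\mathbf U\|_F\le b$, Cauchy–Schwarz bounds the last expectation by $bB\sqrt{hk}$. So for $F$ with values in $[0,1]$, with probability at least $1-e^{-a}$, all functions $F(\mathbf U\mathbf x)$ have deviation at most
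$$2\sqrt2\,\Lambda bB\sqrt{h/k}+\sqrt{a/(2k)}.\tag{6}$$

**The union bound.** Write $g_{\mathbf w}$ for the part of the network after the first matrix, so that $f_{\mathbf w}(\mathbf x)=g_{\mathbf w}(\mathbf W_1\mathbf x)$. For a code word with all $\|\mathbf V_l\|_2\le1+1/n$, put
$$\rho_\omega(\mathbf z,y)=\min_{\boldsymbol\xi\in\mathbb R^h,\ \|\boldsymbol\xi\|_2\le\epsilon}M(g_{\mathbf v}(\mathbf z+\mathbf V_1\boldsymbol\xi),y).$$
Let $F_\omega$ be $2-t\rho_\omega/(4R)$ clipped to $[0,1]$. Since $g_{\mathbf v}$ is $e$-Lipschitz, $F_\omega$ is $et/(2R)$-Lipschitz in $\mathbf z$.

Condition on the labels. For every such word, class $j$ and integer $K\ge|\omega|$, apply (6) to $F_\omega(\cdot,j)$ with $b=\sqrt K/t$ and $a=6hK+\ln(d_y/\delta)$. At most $2(e^{6h}/4)^K$ words have length at most $K$, so the total failure probability is at most $2\delta\sum_{K\ge1}4^{-K}<\delta$. Outside the failure event, each deviation is at most
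$$4\sqrt{\frac{hK}{m_j}}+\sqrt{\frac a{2m_j}}\le3.4\sqrt{\frac{6hK+\ln(d_y/\delta)}{2m_j}}.\tag{7}$$

**The choice of word.** The case $\gamma\ge2R\Pi$ is again trivial. Otherwise, normalize and define $s$ as in App. C, and let $\mathbf T=(\mathbf W_1\mathbf W_1^\top)^{1/2}$. By the singular value decomposition, this $h\times h$ matrix has the same spectral and Frobenius norms as $\mathbf W_1$, and the two matrices map their $\epsilon$-balls onto the same set. Hence
$$r_{\mathbf w}(\mathbf x,y)=\min_{\|\boldsymbol\xi\|_2\le\epsilon}M(g_{\mathbf w}(\mathbf W_1\mathbf x+\mathbf T\boldsymbol\xi),y).$$
Code $\mathbf T,\mathbf W_2,\dots,\mathbf W_n$ as in App. C, now with $t=\lceil12R/\gamma\rceil\le14R/\gamma$. Then $\|\mathbf V_l\|_2\le1+1/n$. Recursion (5), started from $\Delta_1\le\eta\epsilon$, gives $|\rho_\omega(\mathbf W_1\mathbf x,y)-r_{\mathbf w}(\mathbf x,y)|\le4R/t$. Therefore
$$\mathbf 1\{r_{\mathbf w}\le0\}\le F_\omega(\mathbf W_1\mathbf x,y)\le\mathbf 1\{r_{\mathbf w}\le\gamma\}.$$
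The integer $K=\lfloor5n^2t^2s\rfloor$ satisfies $K\ge|\omega|$, $\|\mathbf W_1\|_F\le\sqrt K/t$ and $6hK\le1.4^2\cdot3000\,\Psi/\gamma^2$. By (7), inequality (4) holds with its square root multiplied by $3.4\cdot1.4<5$. The last step of Sec. 3.1 now gives (3) with $\kappa=5$. □
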